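# Minimax Rates for Learning Flat Wasserstein Manifolds: The Curse of Dimensionality Acts Only on the Pooled Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $n$ distributions on the unit ball of $\mathbb R^d$, each observed through $N$ independent draws. They belong to an unknown family that is isometric, in the 2-Wasserstein metric, to a convex subset of $\mathbb R^m$. The latent parameters are assumed to have a nondegenerate sample covariance and to keep a fixed distance from the boundary of this subset. The distributions need not have densities. For $d\ge5$, the minimax rate for reconstructing the distributions is $N^{-1/2}+(nN)^{-1/d}$, and the minimax rate for their Euclidean representation is $N^{-1/2}+(nN)^{-2/d}$ up to a logarithmic factor. For $d\le3$ the two rates are $N^{-1/2}+(nN)^{-1/4}$ and $N^{-1/2}$. The lower bounds require $n\ge2^m$ and sufficiently small constants in the two conditions on the parameters. Thus, for $d\ge5$, the root-$N$ reconstruction rate known on the real line is attainable exactly when $n$ is at least of order $N^{d/2-1}$. Multidimensional scaling of empirical Wasserstein distances lacks this property: on a scale family with $d\ge5$, its error is at least of order $N^{-2/d}$ however large $n$ is.

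**Keywords:** distributional data analysis, inverse map, MDS, minimax lower bound, optimal transport

## 1. Introduction

Samples of distributions are often summarized by a few Euclidean coordinates. Wassmap (Hamm et al. 2023) obtains such coordinates by applying multidimensional scaling (MDS) to pairwise Wasserstein distances. It is exact when the distributions lie on a flat manifold, meaning a family isometric to a subset of Euclidean space. Gajardo and Müller (2026) add an inverse map from the coordinates back to the distributions, constructed by global Fréchet regression (Petersen and Müller 2019).

Gajardo and Müller also treat the case where each of $n$ distributions is observed through $N$ draws. Their Corollary 3 concerns distributions on a bounded interval with uniformly bounded $J_2=\int F(1-F)/f$. It bounds the average reconstruction error by $O_p(n^{-1/(2+\gamma)}+N^{-1/2})$ for every $\gamma>0$. We ask how far the term $N^{-1/2}$ extends to multivariate and irregular distributions.

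Existing results suggest that it does not extend far. For $d\ge5$, a squared Wasserstein distance between two distributions on $\mathbb R^d$ can be estimated only at rate $N^{-2/d}$, up to logarithms (Chizat et al. 2020; Niles-Weed and Rigollet 2022; Manole and Niles-Weed 2024). The guarantees of Cloninger et al. (2025) for linearized Wassmap are expressed through errors in individual distances, which additional distributions do not reduce. Werenski et al. (2022, 2024) estimate coordinates relative to given reference measures under density and smoothness conditions. Without flatness, pooling is of limited use even on the line, where the minimax rate for the barycenter of arbitrary distributions contains the term $(N\log n)^{-1/4}$ (Bourarach et al. 2026).

We show that flatness allows all $nN$ observations to be pooled. Throughout, the distributions have bounded support, the parameter set is convex, and the parameters are nondegenerate and separated from its boundary. Under these conditions we make three contributions.

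First, we construct estimators whose errors for $d\ge5$ are of order $N^{-1/2}+(nN)^{-2/d}$ for the coordinates and $N^{-1/2}+(nN)^{-1/d}$ for the inverse map. The exponents do not depend on the dimension of the manifold. The reason is that the dual potentials of all $n^2$ pairwise transport problems are generated by a bounded number of convex functions.

Second, we prove lower bounds that match these rates, up to a logarithmic factor for the coordinates. They determine how many distributions are needed to retain the rate $N^{-1/2}$.

Third, we give a scale family on which MDS of empirical distances stays at error $N^{-2/d}$ or worse as $n$ grows, so that a different method is needed to attain these rates.

Several tools come from earlier work. We use minimum distance estimation (Yatracos 1985), barycenter duality (Agueh and Carlier 2011), and the entropy approach to empirical transport costs of Chizat et al. (2020). Our inverse map involves a version of vector quantile regression (Carlier et al. 2016) in which the covariates are estimated and the reference measure is unknown. Its analysis uses semi-dual stability (Hütter and Rigollet 2021) and the link between extendible geodesics and strongly convex potentials (Le Gouic et al. 2023). One lower bound adapts the moment matching of Wu and Yang (2019).

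Section 2 introduces the model, the estimators and the upper bounds. Section 3 gives the lower bounds and the example for MDS, and Section 4 discusses limitations. All proofs are in the appendices.

## 2. Learning Flat Wasserstein Manifolds

### 2.1 Preliminaries

Let $B$ be the closed unit ball of $\mathbb R^d$ and $W$ the 2-Wasserstein distance. A *configuration* consists of a compact convex set $\Theta\subset\mathbb R^m$, a map $\psi$ from $\Theta$ to the probability measures on $B$, and parameters $\theta_1,\dots,\theta_n\in\Theta$. For $\tau,\lambda>0$, let $\mathcal F$ be the class of configurations that satisfy the following conditions.

**(F1)** $W(\psi(\theta),\psi(\theta'))=|\theta-\theta'|$ for all $\theta,\theta'\in\Theta$.

**(F2)** The closed ball of radius $\tau$ around each $\theta_i$ is contained in $\Theta$.

**(F3)** $\sum_i\theta_i=0$ and $n^{-1}\sum_i\theta_i\theta_i^T\succeq\lambda I_m$.

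Condition (F1) is assumption (A1) of Gajardo and Müller (2026), with their matrix $\mathbf A$ absorbed into the parameter. Convexity and (F2) are additional requirements. They allow the geodesics between sampled distributions to be prolonged, which makes the optimal maps between them bi-Lipschitz. Atoms and disconnected supports are permitted. The conditions imply that $\Theta$ has diameter at most 2, that it contains the ball of radius $\tau$ around $0$, and that $\tau\le1$.

**Example 1.** *Translations and positive coordinatewise dilations of a template with bounded support give flat families after a linear change of parameters (Hamm et al. 2023). For $m=1$, every Wasserstein geodesic satisfies (F1), and (F2) requires that the sampled distributions avoid its ends.*

We observe independent $X_{ij}\sim\nu_i=\psi(\theta_i)$ for $i\le n$ and $j\le N$, where $N\ge2$. The constants $m,\tau,\lambda$ are known, while the configuration is not. For estimated coordinates $\hat\eta_i\in\mathbb R^m$ and an estimated inverse map $\hat\psi$, we use the losses

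$$
L_{\rm rep}=\min_R\Big(\frac1n\sum_i|\hat\eta_i-R\theta_i|^2\Big)^{1/2},\qquad
L_{\rm inv}=\frac1n\sum_iW\big(\hat\psi(\hat\eta_i),\nu_i\big),
$$

where $R$ ranges over rigid motions. Write $M=nN$ and

$$
r(k)=\begin{cases}k^{-1/2},&d\le3,\\ k^{-1/2}\log(2k),&d=4,\\ k^{-2/d},&d\ge5.\end{cases}
$$

Constants $c,C>0$ depend only on $d,m,\tau,\lambda$ and may change from line to line.

### 2.2 Estimating the Representation and the Inverse Map

Let $\mathcal C$ be the set of convex 1-Lipschitz functions on $B$. For continuous $g$ on $B$, set $g^*(x)=\max_{z\in B}\{\langle x,z\rangle-g(z)\}$, so that $g^*\in\mathcal C$.

Divide $[-2,2]^m$ into congruent cubes of diameter at most $\tau/4$, with vertices $\gamma_1,\dots,\gamma_K$. The number $K$ depends only on $m$ and $\tau$. Let $\Delta$ be the probability simplex in $\mathbb R^K$. Multilinear interpolation gives weights $\chi(\theta)\in\Delta$ with

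$$
\sum_k\chi_k(\theta)\gamma_k=\theta,\qquad \chi_k(\theta)=0\ \text{ if }\ |\gamma_k-\theta|>\tau/4 .
$$

For $u=(u_1,\dots,u_K)\in\mathcal C^K$ and $p\in\Delta$, put $f_{u,p}=(\sum_kp_ku_k)^*$. For signed measures $\sigma=(\sigma_1,\dots,\sigma_n)$ of total mass zero, define the seminorm

$$
\|\sigma\|_*=\sup_{u\in\mathcal C^K}\Big(\frac1n\sum_i\sup_{p\in\Delta}\Big|\int f_{u,p}\,d\sigma_i\Big|^2\Big)^{1/2}. \tag{1}
$$

The infinite-dimensional index $u$ is shared by all distributions. Only the finite-dimensional index $p$ varies with $i$.

Split each sample into two halves of size $\lfloor N/2\rfloor$. Write $\operatorname{Av}$ for the average over all pairs $(i,j)$ in the second halves. Each minimization below is carried out to within $1/N$ over a countable dense set, which ensures measurability.

**Step 1 (coordinates).** Let $\hat\nu=(\hat\nu_1,\dots,\hat\nu_n)$ be the empirical measures of the first halves. Choose a configuration in $\mathcal F$ whose distributions $\nu'$ minimize $\|\hat\nu-\nu'\|_*$. Let $\hat\eta_1,\dots,\hat\eta_n$ be its parameters.

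**Step 2 (alignment).** Set $p_i=\chi(\hat\eta_i)$, $\bar p=n^{-1}\sum_ip_i$, $a=\tau/5$ and

$$
\Phi_{u,i}(z)=(1-a)\sum_kp_{ik}u_k(z)+a|z|^2/2 .
$$

Let $\hat u$ minimize $\operatorname{Av}\Phi_{u,i}^*(X_{ij})$ over all $u\in\mathcal C^K$ with $\sum_k\bar p_ku_k(z)\le|z|^2/2$ on $B$. Let $\hat Z_{ij}$ be the unique maximizer over $B$ of $\langle X_{ij},z\rangle-\Phi_{\hat u,i}(z)$. This step moves all observations to a common reference distribution.

**Step 3 (inverse map).** Let $\mathcal V$ be the set of maps $V:\mathbb R^d\to\mathbb R^{d\times m}$ whose columns are $\tau^{-1}$-Lipschitz and bounded by $\tau^{-1}$. Let $\hat V$ minimize $\operatorname{Av}|X_{ij}-\hat Z_{ij}-V(\hat Z_{ij})\hat\eta_i|^2$ over $\mathcal V$, and define

$$
\hat\psi(\eta)=\operatorname{Av}\,\delta_{\hat Z_{ij}+\hat V(\hat Z_{ij})\eta},\qquad\eta\in\mathbb R^m .
$$

### 2.3 Rates of Convergence

**Theorem 1.** *For every configuration satisfying (F1)–(F3), there is a random orthogonal matrix $R$ such that*

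$$
E\,\frac1n\sum_i|\hat\eta_i-R\theta_i|^2\le C\{N^{-1}+r(M)^2\}, \tag{2}
$$

$$
E\,\sup_{\theta\in\Theta}W^2\big(\hat\psi(R\theta),\psi(\theta)\big)\le C\{N^{-1}+r(M)\}. \tag{3}
$$

*In particular, $EL_{\rm rep}\le C\{N^{-1/2}+r(M)\}$ and $EL_{\rm inv}\le C\{N^{-1/2}+r(M)^{1/2}\}$.*

The bound (3) holds over all of $\Theta$, including points outside the convex hull of the sampled parameters.

## 3. Limits of Wasserstein Manifold Learning Under Uncertainty

Denote by $\mathcal R_{\rm rep}$ and $\mathcal R_{\rm inv}$ the minimax expected losses over $\mathcal F$, and put $d_*=\max(d,4)$.

**Theorem 2.** *Suppose that $n\ge2^m$, $\tau\le10^{-2}m^{-3/2}$ and $\lambda\le10^{-5}m^{-3}$. Then*

$$
\mathcal R_{\rm rep}\ge c\{N^{-1/2}+(M\log M)^{-2/d}\},\qquad
\mathcal R_{\rm inv}\ge c\{N^{-1/2}+M^{-1/d_*}\}.
$$

Combining the two theorems gives the number of distributions needed for root-$N$ convergence.

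**Corollary 1.** *Assume the conditions of Theorem 2.*

*(a) For $d\ne4$, $\mathcal R_{\rm inv}\asymp N^{-1/2}+(nN)^{-1/d_*}$. This is $O(N^{-1/2})$ if and only if $n\gtrsim N^{d_*/2-1}$.*

*(b) For $d\le3$, $\mathcal R_{\rm rep}\asymp N^{-1/2}$. For $d\ge5$, $\mathcal R_{\rm rep}=O(N^{-1/2})$ holds if $n\gtrsim N^{d/4-1}$, and only if $n\gtrsim N^{d/4-1}/\log N$.*

On the real line, and within $\mathcal F$, part (a) shows that the rate $N^{-1/2}$ survives without a $J_2$ condition exactly when $n\gtrsim N$.

The gain from large $n$ is not obtained by applying MDS to empirical distances.

**Proposition 1.** *Let $m=1$, $d\ge5$ and $n\ge36$, with $\tau,\lambda$ as in Theorem 2. There is a configuration in $\mathcal F$ on a scale family for which classical one-dimensional MDS of the Wasserstein distances between the empirical measures satisfies $EL_{\rm rep}\ge cN^{-2/d}$ for all $N\ge N_0(d)$.*

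For instance, with $d=8$ and $n=N$, this procedure has error at least of order $N^{-1/4}$, while Step 1 attains $N^{-1/2}$.

## 4. Discussion

For the class $\mathcal F$, the dimension of the sample space affects the minimax rates only through $nN$. Each distribution contributes finitely many parameters, and the nonparametric part of the problem is common to all of them.

The results have several limitations. They require exact flatness on a convex parameter set and the margin in (F2). We do not know an efficient algorithm for Step 1. Logarithmic gaps remain for the representation when $d\ge5$, and for both losses when $d=4$.

The bound $(M\log M)^{-2/d}$ uses parameters that take only $2^m$ distinct values. Whether parameters drawn from a density permit a faster worst-case rate for the representation is left open. The term $M^{-1/d_*}$ for the inverse map does not depend on this feature. It arises already for translation families with known parameters.

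## Appendix A. Results Quoted From the Literature

**(Q1) Duality** (Villani 2003). If $(Y,Y')$ is an optimal coupling on $B\times B$, there are $\varphi,\varphi'\in\mathcal C$ with $\varphi(x)+\varphi'(y)\ge\langle x,y\rangle$ on $B\times B$, with equality almost surely at $(Y,Y')$. The support of the coupling is monotone.

**(Q2) Geodesics** (Ambrosio et al. 2008, Lemma 7.2.1 and Theorem 7.2.2). Every constant speed geodesic $(\mu_t)_{0\le t\le1}$ consists of the laws of $(1-t)Y_0+tY_1$ for an optimal coupling $(Y_0,Y_1)$. For $0<t<1$, the optimal couplings of $\mu_t$ with $\mu_0$ and with $\mu_1$ are unique, and are induced by maps from $\mu_t$.

**(Q3) Entropy** (Bronshtein 1976). The set $\mathcal C_0=\{u\in\mathcal C:u(0)=0\}$ has uniform $\epsilon$-nets of cardinality at most $\exp(C\epsilon^{-d/2})$.

**(Q4) Procrustes bound** (Tu et al. 2016, Lemma 5.4). If $T,T'\in\mathbb R^{n\times m}$ and $T^TT\succeq\kappa I_m$, then some orthogonal $R$ satisfies

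$$
\|T'-TR^T\|_F^2\le\frac{\|T'T'^T-TT^T\|_F^2}{2(\sqrt2-1)\kappa}.
$$

## Appendix B. Auxiliary Results and Proofs

In the proofs leading to Theorem 1, we write $N$ for the size of a half sample. This affects only constants.

**Lemma 1.** *For a configuration in $\mathcal F$, let $Z\sim\rho=\psi(0)$. There is $V\in\mathcal V$ such that $X_\theta=Z+V(Z)\theta$ has law $\psi(\theta)$ for every $\theta\in\Theta$, and every pair $(X_\theta,X_{\theta'})$ is optimally coupled.*

**Proof.** For nonzero $\theta\in\Theta$, choose $b>0$ with $-b\theta\in\Theta$. The image of the segment $[-b\theta,\theta]$ is a geodesic with $\rho$ in its interior. By (Q2), there is a unique optimal map $\mathrm{id}+v_\theta$ from $\rho$ to $\psi(\theta)$.

Represent this geodesic by $(Y_0,Y_1)$ and put $Z=(Y_0+bY_1)/(1+b)$. The pairs $(Z,Y_0)$ and $(Z,Y_1)$ have costs $b^2|\theta|^2$ and $|\theta|^2$, so both are optimal. Uniqueness gives $v_{-b\theta}=-bv_\theta$.

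In $L^2(\rho)$ we have $\|v_\theta\|=|\theta|$ and $\|v_\theta-v_{\theta'}\|\ge|\theta-\theta'|$. Hence $\langle v_\theta,v_{\theta'}\rangle\le\langle\theta,\theta'\rangle$, and replacing $\theta$ by $-b\theta$ gives equality. It follows that $v_\theta=V\theta$, where the columns $V_k=v_{\tau e_k}/\tau$ are orthonormal in $L^2(\rho)$. Thus $E|X_\theta-X_{\theta'}|^2=|\theta-\theta'|^2$, which proves optimality.

Monotonicity of the optimal coupling $(Z-\tau V_k(Z),Z+\tau V_k(Z))$ gives $\tau|V_k(z)-V_k(z')|\le|z-z'|$ on a set of full measure. Both members of this pair lie in $B$, so $|V_k|\le\tau^{-1}$. Kirszbraun extension followed by projection onto the ball of radius $\tau^{-1}$ gives $V\in\mathcal V$. ∎

**Lemma 2.** *Let $\vartheta_1,\dots,\vartheta_K\in\Theta$, $Y_k=X_{\vartheta_k}$, and $Y_q=\sum_kq_kY_k$ for $q\in\Delta$. There are $\varphi_{kl}\in\mathcal C$ such that, for every $q\in\Delta$, the functions $u_{k,q}=(\sum_lq_l\varphi_{kl})^*$ have the following properties.*

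*(a) Almost surely, $Y_q$ maximizes $\langle Y_k,z\rangle-u_{k,q}(z)$ over $z\in B$, for each $k$.*

*(b) $\sum_kq_ku_{k,q}(z)\le|z|^2/2$ on $B$, with equality almost surely at $z=Y_q$.*

**Proof.** For $k<l$, obtain $(\varphi_{kl},\varphi_{lk})$ by applying (Q1) to $(Y_k,Y_l)$. Set $\varphi_{kk}(x)=|x|^2/2$. Almost surely, $Y_k$ maximizes $\langle x,Y_l\rangle-\varphi_{kl}(x)$ for every $l$. Averaging over $l$ shows that

$$
u_{k,q}(z)\ge\langle Y_k,z\rangle-\sum_lq_l\varphi_{kl}(Y_k)
$$

holds with equality at $z=Y_q$. This proves (a).

For $x_1,\dots,x_K\in B$ and $\bar x=\sum_kq_kx_k$,

$$
\sum_{k,l}q_kq_l\varphi_{kl}(x_k)=\frac12\sum_{k,l}q_kq_l\{\varphi_{kl}(x_k)+\varphi_{lk}(x_l)\}\ge\frac{|\bar x|^2}2,
$$

with equality when $x_k=Y_k$ for all $k$. Therefore $\sum_kq_ku_{k,q}(z)\le\max_{\bar x}\{\langle\bar x,z\rangle-|\bar x|^2/2\}=|z|^2/2$. The choice $x_k=Y_k$ gives equality at $z=Y_q$. ∎

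**Lemma 3.** *For any two configurations in $\mathcal F$, with parameters $\theta_i,\theta_i'$ and distributions $\nu,\nu'$, there is an orthogonal $R$ with*

$$
n^{-1}\sum_i|\theta_i'-R\theta_i|^2\le C\|\nu-\nu'\|_*^2 .
$$

**Proof.** Apply Lemma 2 to the first configuration, with $\vartheta_k=\gamma_k$ if $\gamma_k\in\Theta$ and $\vartheta_k=0$ otherwise. Put $q_i=\chi(\theta_i)$. By (F2), $\theta_i=\sum_kq_{ik}\vartheta_k$, so $Y_{q_i}=X_{\theta_i}$.

Let $g_{ij}=\sum_kq_{ik}u_{k,q_j}$. We have $g_{ij}^*(x)+g_{ij}(y)\ge\langle x,y\rangle$ on $B\times B$. By Lemma 2(a), equality holds almost surely at $(X_{\theta_i},X_{\theta_j})$. Hence $D_{ij}=W^2(\nu_i,\nu_j)$ satisfies

$$
D_{ij}=\int(|x|^2-2g_{ij}^*)\,d\nu_i+\int(|x|^2-2g_{ij})\,d\nu_j .
$$

With $\nu'$ in place of $\nu$, the right side is at most $D'_{ij}=W^2(\nu_i',\nu_j')$. Writing $\sigma=\nu-\nu'$, we obtain

$$
(D_{ij}-D'_{ij})_+\le\Big|\int|x|^2d\sigma_i\Big|+\Big|\int|x|^2d\sigma_j\Big|+2\Big|\int g_{ij}^*\,d\sigma_i\Big|+2\Big|\int g_{ij}\,d\sigma_j\Big|. \tag{4}
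$$

Each term has root mean square over $(i,j)$ at most $2\|\sigma\|_*$, for the following reasons.

- For the first two terms, $|x|^2/2=f_{u,p}(x)$ when every $u_k(z)=|z|^2/2$.
- For fixed $j$, $g_{ij}^*=f_{u,q_i}$ with $u=(u_{k,q_j})_k$, and this $u$ does not depend on $i$.
- For fixed $i$, $g_{ij}=\sum_kq_{ik}f_{\varphi_k,q_j}$ with $\varphi_k=(\varphi_{kl})_l$, so Minkowski's inequality applies.

Exchanging the two configurations gives $\|D-D'\|_F\le16n\|\sigma\|_*$. Let $J_n$ be the centering matrix. By (F1) and (F3), the Gram matrices of the parameters are $-J_nDJ_n/2$ and $-J_nD'J_n/2$. The result follows from (Q4) with $\kappa=n\lambda$. ∎

**Lemma 4.** *(a) Let $Z_1,\dots,Z_k$ be i.i.d. from a law $\rho$ on $B$, with empirical measure $\rho_k$, and let $w_1,\dots,w_k\in[0,1]$ be fixed. Then*

$$
E\sup_{u\in\mathcal C}\Big|\frac1k\sum_jw_j\Big\{u(Z_j)-\int u\,d\rho\Big\}\Big|\le Cr(k),\qquad EW^2(\rho_k,\rho)\le Cr(k).
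$$

*(b) For arbitrary $\nu_1,\dots,\nu_n$ on $B$, $E\|\hat\nu-\nu\|_*^2\le C\{N^{-1}+r(M)^2\}$.*

**Proof.** Additive constants cancel, so we may replace $\mathcal C$ by $\mathcal C_0$, whose elements are bounded by 1.

(a) Hoeffding's inequality, (Q3) and Dudley's bound control the first expectation by $C\inf_{\epsilon}\{\epsilon+k^{-1/2}\int_\epsilon^1t^{-d/4}dt\}\le Cr(k)$.

Let $(\varphi,\varphi')$ be the potentials in (Q1) for $(\rho_k,\rho)$. They are also feasible for $(\rho,\rho)$, so $W^2(\rho_k,\rho)\le\int(|x|^2-2\varphi)\,d(\rho_k-\rho)$. The second bound follows from the first.

(b) Conjugation is a contraction in the uniform norm, so

$$
\|f_{u,p}-f_{u',p'}\|_\infty\le\|u-u'\|_\infty+|p-p'|_1,
$$

where $\|u\|_\infty=\max_k\|u_k\|_\infty$. Fix $u,u'$ at distance at most $\epsilon\le2$ and set

$$
H_i=\sup_p\Big|\int(f_{u,p}-f_{u',p})\,d(\hat\nu_i-\nu_i)\Big| .
$$

These integrands are bounded by $\epsilon$ and have uniform $t$-covering numbers at most $(C/t)^K$. Dudley's bound therefore gives $EH_i\le C\sqrt{\epsilon/N}$.

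By McDiarmid's inequality, $\xi_i=N(H_i-EH_i)_+^2/(4\epsilon^2)$ satisfies $P(\xi_i>t)\le e^{-2t}$. The $\xi_i$ are independent, so $E\exp(\sum_i\xi_i)\le2^n$. For any collection of $A$ such pairs $(u,u')$, Jensen's inequality gives $E\max\sum_i\xi_i\le\log A+n\log2$. Consequently,

$$
\Big(E\max\frac1n\sum_iH_i^2\Big)^{1/2}\le C\sqrt{\epsilon/N}+C\epsilon\sqrt{(\log A)/M}. \tag{5}
$$

Now chain through $2^{-s}$-nets of $\mathcal C_0^K$ for $s=0,\dots,S$, starting from $u=0$. Since $f_{0,p}(x)=|x|$, the starting point contributes at most $N^{-1/2}$. The links at level $s$ have length at most $3\cdot2^{-s}$, and their number satisfies $\log A\le C2^{sd/2}$. The remainder is at most $2\cdot2^{-S}$. Summing (5) yields

$$
\big(E\|\hat\nu-\nu\|_*^2\big)^{1/2}\le C\Big\{N^{-1/2}+2^{-S}+M^{-1/2}\sum_{s=1}^S2^{s(d/4-1)}\Big\}.
$$

Choose $2^{-S}\asymp M^{-2/d_*}$. ∎

**Proof of Theorem 1.** The configuration selected in Step 1 satisfies $\|\nu-\nu'\|_*\le2\|\hat\nu-\nu\|_*+1/N$. Lemmas 3 and 4(b) give (2).

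To prove (3), condition on the first halves and rotate the true parameter set so that $R=I_m$. Expectations below are conditional. Put

$$
\delta^2=\frac1n\sum_i|\hat\eta_i-\theta_i|^2,\qquad\beta=\delta^2+N^{-1}+r(M).
$$

By Lemma 1, we may write the second halves as $X_{ij}=Z_{ij}+V(Z_{ij})\theta_i$, with $Z_{ij}$ i.i.d. from $\rho$.

*A feasible point for Step 2.* Let $\Theta^\circ$ be the compact convex set of points whose closed $\tau/2$-ball lies in $\Theta$. Let $\gamma_k^\circ$ be the projection of $\gamma_k$ onto $\Theta^\circ$, and put $\theta_i^\circ=\sum_kp_{ik}\gamma_k^\circ$. We claim that

$$
|\theta_i^\circ-\theta_i|\le2|\hat\eta_i-\theta_i|. \tag{6}
$$

If $|\hat\eta_i-\theta_i|\le\tau/4$, every $\gamma_k$ with $p_{ik}>0$ lies in $\Theta^\circ$, so $\theta_i^\circ=\hat\eta_i$. Otherwise, every such $k$ satisfies $|\gamma_k^\circ-\theta_i|\le|\gamma_k-\theta_i|\le2|\hat\eta_i-\theta_i|$. This proves (6). In particular, the mean $\bar\theta^\circ$ of the $\theta_i^\circ$ has norm at most $2\delta$.

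Define $\vartheta_k$ by $\gamma_k^\circ=(1-a)\vartheta_k+a\bar\theta^\circ$. Then $|\vartheta_k-\gamma_k^\circ|\le2a/(1-a)\le\tau/2$, so $\vartheta_k\in\Theta$. Moreover, $\sum_k\bar p_k\vartheta_k=\bar\theta^\circ$. Apply Lemma 2 to these points with $q=\bar p$, and write $u_k=u_{k,\bar p}$. By part (b), $u$ is feasible in Step 2. Put

$$
Z_{ij}^\circ=Z_{ij}+V(Z_{ij})\bar\theta^\circ,\qquad X_{ij}^\circ=Z_{ij}+V(Z_{ij})\theta_i^\circ .
$$

The $Z_{ij}^\circ$ are i.i.d. from $\rho^\circ=\psi(\bar\theta^\circ)$. Since $\theta_i^\circ=(1-a)\sum_kp_{ik}\vartheta_k+a\bar\theta^\circ$, part (a) shows that $Z_{ij}^\circ$ maximizes $\langle X_{ij}^\circ,z\rangle-\Phi_{u,i}(z)$ over $B$.

*Accuracy of the alignment.* Both $\Phi_{u,i}$ and $\Phi_{\hat u,i}$ are $a$-strongly convex. Omitting the subscripts $ij$, this gives

$$
\begin{aligned}
\Phi_{\hat u,i}^*(X)&\ge\langle X,Z^\circ\rangle-\Phi_{\hat u,i}(Z^\circ)+\tfrac a2|\hat Z-Z^\circ|^2,\\
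\Phi_{u,i}^*(X)&\le\langle X,Z^\circ\rangle-\Phi_{u,i}(Z^\circ)+\tfrac1{2a}|X-X^\circ|^2 .
\end{aligned}
$$

By the choice of $\hat u$ and (6),

$$
\frac a2\operatorname{Av}|\hat Z_{ij}-Z_{ij}^\circ|^2\le(1-a)\sum_k\operatorname{Av}\,p_{ik}(\hat u_k-u_k)(Z_{ij}^\circ)+C\delta^2+C/N .
$$

The constraint on $\hat u$ and the equality in Lemma 2(b) imply $\sum_k\bar p_k\int(\hat u_k-u_k)\,d\rho^\circ\le0$. Lemma 4(a) therefore bounds the expectation of the first term on the right by $Cr(M)$. Since $|Z_{ij}^\circ-Z_{ij}|\le C\delta$, we conclude that

$$
E\operatorname{Av}|\hat Z_{ij}-Z_{ij}|^2\le C\beta. \tag{7}
$$

*Accuracy of $\hat V$.* The residuals of the true $V$ in Step 3 are at most $C(|\hat Z_{ij}-Z_{ij}|+|\hat\eta_i-\theta_i|)$. Let $U=\hat V-V$, which is $C$-Lipschitz. The choice of $\hat V$ and (7) give

$$
E\operatorname{Av}|U(Z_{ij})\hat\eta_i|^2\le C\beta. \tag{8}
$$

Partition $\{1,\dots,n\}$ into at most $C$ groups $I$, such that the $\hat\eta_i$ in each group lie within $b=\sqrt\lambda/4$ of a point $\zeta_I$ with $|\zeta_I|\le2$. Let $\rho_I$ be the empirical measure of the $Z_{ij}$ with $i\in I$, and let $\operatorname{Av}_I$ be the corresponding average. Write $\|\cdot\|_\rho$ for the $L^2(\rho)$ norm, using the Frobenius norm for matrices.

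Any Lipschitz function $h$ satisfies $|\,\|h\|_\rho-\|h\|_{\rho_I}|\le\operatorname{Lip}(h)W(\rho,\rho_I)$. Apply this to $U\zeta_I$ and to $U$. For every $l\in I$, we obtain

$$
\|U\hat\eta_l\|_\rho\le\big(\operatorname{Av}_I|U(Z_{ij})\hat\eta_i|^2\big)^{1/2}+2b\|U\|_\rho+CW(\rho_I,\rho).
$$

The $\hat\eta_l$ satisfy (F3), so the root mean square of the left side over $l\le n$ is at least $\sqrt\lambda\|U\|_\rho$. Absorbing the term $2b\|U\|_\rho$ gives

$$
\|U\|_\rho^2\le C\operatorname{Av}|U(Z_{ij})\hat\eta_i|^2+C\sum_I\frac{|I|}nW^2(\rho_I,\rho).
$$

Since $k\,r(k)$ is increasing, (8) and Lemma 4(a) imply $E\|U\|_\rho^2\le C\beta$.

*Conclusion.* Let $\hat\rho$ be the empirical measure of the $\hat Z_{ij}$. By (7) and Lemma 4(a), $EW^2(\hat\rho,\rho)\le C\beta$. For $\theta\in\Theta$, the map $z\mapsto z+\hat V(z)\theta$ is $C$-Lipschitz, and hence

$$
W(\hat\psi(\theta),\psi(\theta))\le CW(\hat\rho,\rho)+2\|U\|_\rho .
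$$

Averaging over the first halves and using (2) proves (3). The bound on $L_{\rm inv}$ follows because $\hat\psi$ is $C$-Lipschitz. ∎

**Lemma 5.** *Let finitely many compact sets have diameters at most $b$ and mutual distances at least $b>0$. Suppose that two probability measures are supported on their union and give equal mass to each set. Then coupling them optimally within each set is optimal overall.*

**Proof.** On each set, choose optimal dual potentials $(f,g)$ for the cost $|x-y|^2$, with $\max f=0$ and $g(y)=\min_x\{|x-y|^2-f(x)\}\le b^2$. If $x$ and $y$ belong to different sets, then $f(x)+g(y)\le b^2\le|x-y|^2$. The combined potentials are thus feasible, and they certify optimality. ∎

**Proof of Theorem 2.** Put $s=1/(100m)$ and fix a unit vector $e$. Let $\mu(t)$, $|t|\le3s$, be a geodesic of constant speed $v\in[1,2]$, supported in the ball of radius $5s$ around $0$. For $t_1,\dots,t_m\in[-3s,3s]$, define

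$$
\psi\big(m^{-1/2}(vt_1,t_2,\dots,t_m)\big)=\frac1m\Big\{\mu(t_1)+\sum_{k=2}^m\delta_{\{20(k-1)s+t_k\}e}\Big\}.
$$

Lemma 5 with $b=10s$ proves (F1). It also shows that moving the first component by a distance $x$ moves the mixture by $x/\sqrt m$.

Let $\omega_1,\dots,\omega_n$ run cyclically through $\{-1,1\}^m$. Assign to the $i$th distribution the values $t_{ik}=s\omega_{ik}$, allowing $t_{i1}$ to deviate by at most $s/4$. Each sign pattern occurs at least $n/2^{m+1}$ times. The standard deviation of $(t_{i1},\dots,t_{im})$ in every direction is therefore at least $s/\sqrt2-s/4$. After centering, (F2) and (F3) hold with $\tau=s/\sqrt m$ and $\lambda=s^2/(8m)$, and hence with the constants in the theorem. The data can be simulated from $N$ draws of each $\mu(t_{i1})$.

Call $i$ and $j$ *partners* if $\omega_i$ and $\omega_j$ differ exactly in the first coordinate. There are at least $n^2/2^{m+1}$ ordered pairs of partners, and the triangle inequality gives

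$$
\frac1{n^2}\sum_{\text{partners }i,j}\big|\,|\hat\eta_i-\hat\eta_j|-|\theta_i-\theta_j|\,\big|\le2L_{\rm rep}. \tag{9}
$$

We use the standard two-point bound: if two data laws have total variation distance at most $1/2$ and their targets are $x$ apart, the average risk is at least $x/4$. In parts (i)–(iii), $\mu(t)$ is the translate by $te$ of a template $\mu$. Except in (i), we take $t_{i1}=s\omega_{i1}$.

*(i) The term $N^{-1/2}$.* Let $\mu$ have a density whose square root is smooth and supported in the ball of radius $s$. Translates at distance $x$ then have squared Hellinger distance at most $Cx^2$. Set $t_{i1}=s\omega_{i1}\pm\gamma N^{-1/2}$, with independent uniform signs and a small constant $\gamma$.

Flipping the $i$th sign changes the data law by at most $1/2$ in total variation. It moves $\nu_i$ by $2\gamma/\sqrt{mN}$, and changes the distance to every partner by the same amount. Apply the two-point bound conditionally on the other signs. Averaging, and using (9), bounds both risks below by $cN^{-1/2}$.

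*(ii) The term $M^{-1/4}$.* Consider the two templates on $\{0,se\}$ that give mass $1/2\pm\gamma M^{-1/2}$ to $0$. For small $\gamma$, the data laws have total variation distance at most $1/2$. The templates are at distance $s\sqrt{2\gamma}\,M^{-1/4}$, so $\mathcal R_{\rm inv}\ge cM^{-1/4}$.

*(iii) The term $M^{-1/d}$.* For any integer $S$, the ball of radius $s$ contains points $z_1,\dots,z_S$ at mutual distances at least $h=sS^{-1/d}$. Put $\epsilon=h/12$. Take $S=2M$, and let $\mu$ be uniform on the points $z_l+\epsilon\xi_le$, with independent uniform signs $\xi_l$.

At least half of these atoms are never sampled. Flipping all unsampled signs preserves the posterior distribution. By Lemma 5, it moves each $\nu_i$ by at least $2\epsilon/\sqrt{2m}$. The triangle inequality gives $\mathcal R_{\rm inv}\ge\epsilon/\sqrt{2m}\ge cM^{-1/d}$.

*(iv) The term $(M\log M)^{-2/d}$.* By (i), we may assume that $d\ge5$ and that $M$ is large. Put

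$$
\ell=\lceil\log M\rceil,\qquad\Lambda=\ell/100,\qquad S=400M\ell,
$$

and choose $z_l,h,\epsilon$ for this $S$ as in (iii). Let $e'$ be a unit vector orthogonal to $e$. Given weights $w_l\ge0$ and signs $\xi_l,\xi_l'$, let $\mu(t)$ assign mass proportional to $w_l$ to

$$
z_l+te+\epsilon\Big\{\frac{1-t/s}2\,\xi_l+\frac{1+t/s}2\,\xi_l'\Big\}e' .
$$

If all weights vanish, use equal masses. Apart from the translation $te$, the atoms stay in segments of length $h/2$ at mutual distances at least $h/2$. Translations preserve optimal couplings, so Lemma 5 shows that $\mu(t)$ is a geodesic. Its speed satisfies

$$
v^2=1+(\epsilon/s)^2\,\Gamma,\qquad\Gamma=\frac{\sum_lw_l1\{\xi_l\ne\xi_l'\}}{\sum_lw_l}. \tag{10}
$$

We next construct two priors under which $\Gamma$ differs. By the extremal property of Chebyshev polynomials, every polynomial $P$ of degree at most $\ell$ with $P(0)=1$ satisfies

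$$
\max_{[\ell^{-2},1]}|P|\ge\Big(\frac{\ell-1}{\ell+1}\Big)^{\ell}\ge\frac19 .
$$

The Hahn–Banach theorem thus gives a signed measure $\alpha$ on $[\ell^{-2},1]$ such that $|\alpha|$ is a probability measure, $\int x^jd\alpha=0$ for $1\le j\le\ell$, and $\kappa=\int d\alpha\ge1/9$.

Let $x$ have law $\ell^{-2}x^{-1}|\alpha|(dx)$ on this interval, with the remaining probability at $0$. Put $w=\Lambda x$ and $\varsigma=(d\alpha/d|\alpha|)(x)$, with $\varsigma=0$ when $x=0$. Then

$$
Ew=\Lambda/\ell^2,\qquad E\varsigma w=\kappa Ew,\qquad E\varsigma w^j=0\quad(2\le j\le\ell+1). \tag{11}
$$

Under the two priors, the triples $(w_l,\xi_l,\xi_l')$ are i.i.d. The weight has the law of $w$, the sign $\xi$ is uniform and independent of $w$, and $P(\xi'\ne\xi\mid w,\xi)=(1\pm\varsigma)/2$. Since $S\,Ew=4M$ and $w\le\Lambda$, Chebyshev's inequality gives

$$
\sum_lw_l=4M\{1+o_p(1)\},\qquad\Gamma=(1\pm\kappa)/2+o_p(1). \tag{12}
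$$

To compare the data laws, first suppose that the $l$th atom is observed a Poisson$(w_l)$ number of times at $t=-s$, and independently a Poisson$(w_l)$ number of times at $t=s$. The observations for different $l$ are independent. Each of $\xi_l,\xi_l'$ is uniform given $w_l$, so the two priors can be distinguished only when both counts are positive. Expanding the exponential and using (11), the total variation distance for one atom is at most

$$
\sum_{j,k\ge1}\frac{|E\varsigma e^{-2w}w^{j+k}|}{j!\,k!}\le\sum_{j\ge2}\frac{4^j|E\varsigma w^j|}{j!}\le\sum_{j>\ell+1}\frac{(4\Lambda)^j}{j!}\le8^{-\ell}.
$$

The total over all atoms is at most $S8^{-\ell}=o(1)$. By (12), both Poisson samples have size at least $M$ with probability tending to one. On that event the actual data can be simulated from them. Hence the two laws of the actual data also have total variation distance $o(1)$.

All partners are at distance $2sv/\sqrt m$. By (10) and (12), this distance lies, with probability tending to one, in one of two intervals separated by $c\epsilon^2$, according to the prior. By (9), the average of $|\hat\eta_i-\hat\eta_j|$ over partners estimates it with error at most $CL_{\rm rep}$. No test can distinguish the priors, so $\mathcal R_{\rm rep}\ge c\epsilon^2\ge c(M\log M)^{-2/d}$. ∎

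**Proof of Proposition 1.** Let $Z$ be uniform on the ball of radius $1/3$, with $E|Z|^2=\sigma^2$. The laws of $tZ$, $0\le t\le3$, form a flat family with parameter $\sigma t$. Let $t_i$ alternate between 1 and 2, so that its sample variance $v$ is at least $2/9$. After centering, this configuration belongs to $\mathcal F$.

Let $\mu_i$ be the empirical measure of $X_{i1}/t_i,\dots,X_{iN}/t_i$. Let $G_{ij}$ be the maximum of $E\langle Y,Y'\rangle$ over couplings of $\mu_i$ and $\mu_j$. The matrix diagonalized by MDS is $J_n(t_it_jG_{ij})_{i,j}J_n$. We have $EG_{ii}=\sigma^2$. For $i\ne j$,

$$
EG_{ij}=\sigma^2-b\ge0,\qquad b=\tfrac12EW^2(\mu_1,\mu_2).
$$

Balls of radius $cN^{-1/d}$ around the atoms of $\mu_1$ cover at most half the mass of $Z$. Hence $b\ge cN^{-2/d}$.

Changing one observation changes $G_{ij}$ by at most $C/N$. The Efron–Stein inequality therefore gives $E\|G-EG\|_F\le CnN^{-1/2}$. For $n\ge36$, the largest MDS eigenvalue $\hat\lambda_1\ge0$ satisfies

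$$
E\hat\lambda_1/n\le(\sigma^2-b)v+4b/n+CN^{-1/2}\le\sigma^2v-b/9+CN^{-1/2}.
$$

The MDS coordinates have sample variance $\hat\lambda_1/n$, while the true parameters have sample variance $\sigma^2v$. By the triangle inequality and Jensen's inequality,

$$
EL_{\rm rep}\ge\sigma\sqrt v-(E\hat\lambda_1/n)^{1/2}\ge cN^{-2/d}
$$

for all large $N$, since $2/d<1/2$. ∎
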